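\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Le}{L^{\exp}}
\newcommand{\Se}{\mathcal{S}^{\exp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1.}}
\allowdisplaybreaks[2]
\begin{document}

\title{Diagonally quadratic BSDEs with oblique reflection\\ and unbounded data: a criterion for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the obliquely reflected BSDE of optimal switching with constant positive switching costs satisfying the triangle inequality. Data and solutions are required to have exponential moments of all orders. The generator of mode $i$ is $\frac12z_i\cdot\Gamma_iz_i$ plus a Lipschitz function of $(y,z_i)$, where the $\Gamma_i$ are arbitrary constant symmetric matrices. We prove that the equation is uniquely solvable for all such costs and data if and only if either one positive semidefinite $\Gamma_i$ lies below all the others, or a nonempty family of negative semidefinite ones lies below all the remaining ones. In particular, uniqueness can fail for two modes with strictly convex generators. If all $\Gamma_i$ are positive semidefinite and the generators do not depend on $y$, the smallest and the largest solution give the values of the switching problem with finitely many and with boundedly many switches. They then coincide for all but countably many enlargements of the costs by a common factor. For bounded data no relation between the modes is needed. As an application, we solve a risk-sensitive switching problem with bounded mode-dependent drifts and unbounded costs having all exponential moments.
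\end{abstract}

\textbf{MSC-classification}: 60H10, 93E20.

\section{Introduction}
Let $W$ be a $d$-dimensional Brownian motion and $T>0$. The values of an optimal switching problem with $n$ modes are described by the reflected backward stochastic differential equation (RBSDE)
\begin{equation}\label{RBSDE}
\begin{cases}
Y_i(t)=\xi_i+\int_t^Tg_i(s,Y(s),Z_i(s))ds-\int_t^TdK_i(s)-\int_t^TZ_i(s)dW(s),\quad t\in[0,T],\\
Y_i(t)\le\min\limits_{j\ne i}\{Y_j(t)+k_{i,j}\},\\
\int_0^T\Big(Y_i(s)-\min\limits_{j\ne i}\{Y_j(s)+k_{i,j}\}\Big)dK_i(s)=0,\quad i=1,\ldots,n,
\end{cases}
\end{equation}
in which the constant $k_{i,j}$ is the cost of passing from mode $i$ to mode $j$. We ask for which generators $g_i$ of quadratic growth this equation is well posed when the data are unbounded.

For Lipschitz generators, RBSDE \eqref{RBSDE} was solved by Hu and Tang \cite{HT}, Hamad\`ene and Zhang \cite{HZ} and Chassagneux et al.\ \cite{CEK}. Other domains and directions of reflection are treated in \cite{CR,BCR}. Quadratic generators arise when the controller is sensitive to risk, as in the valuation of power plants by Porchet et al.\ \cite{PTW}. Our starting point is the work of Luo and Zhu \cite{LZ}, who treat bounded $\xi$ and generators $g_i=h_i(t,y)+f(t,z)$ with the same $f$ in every mode. The first restriction excludes Gaussian costs. The second prevents the drift and the attitude to risk from changing with the mode.

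Without oblique reflection, unbounded data are well understood under convexity. Briand and Hu \cite{BH} proved that a scalar quadratic BSDE with a convex or concave generator has a unique solution with exponential moments of all orders, provided the data have such moments; see \cite{DHR,FHT1} for refinements. Bayraktar and Yao \cite{BY} obtained results of this kind for scalar equations with an obstacle. Fan et al.\ \cite{FHT2} extended the theorem to diagonally quadratic systems in which each component is convex or concave. One would therefore expect convexity of every $g_i$ to give uniqueness for \eqref{RBSDE}.

We show that it does not, and we find the condition that replaces it. We work in the class of \cite{BH}, with positive costs satisfying the triangle inequality. Let $g_i$ be $\frac12z\cdot\Gamma_iz$ plus a Lipschitz term, with constant symmetric matrices $\Gamma_i$. By Theorem \ref{thm:main}, \eqref{RBSDE} is uniquely solvable for all costs and data \emph{if and only if} one of the following holds:
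\begin{itemize}
\item one of the matrices is positive semidefinite and lies below all the others;
\item a nonempty family of negative semidefinite $\Gamma_i$ lies below all the remaining ones.
\end{itemize}
Thus uniqueness fails for $\Gamma_1=\mathrm{diag}(1,2)$ and $\Gamma_2=\mathrm{diag}(2,1)$ with suitable costs and data. It is restored by adding a third mode with $\Gamma_3=\mathrm{diag}(1,1)$, however expensive that mode is to reach. For bounded data no relation between the modes is needed (Theorem \ref{thm:bounded}).

When all quadratic terms are nonnegative and the generators do not depend on $y$, Theorem \ref{thm:gap} explains what non-uniqueness means. The smallest solution gives the value over strategies with finitely many switches, the class used in \cite{HT}. The largest gives the value over strategies with a bounded number of switches, the class used in \cite{LZ}. With costs $sk_{i,j}$, $s\ge1$, the two solutions differ for at most countably many $s$, but these $s$ can be dense in a half-line.

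We compare two solutions along the optimal strategy of one of them, as in \cite{HT,HZ}, by a variant of the $\theta$-method of \cite{BH}. The usual difference $(Y'-\theta Y)/(1-\theta)$ can lose a switching cost at every switch. The new ingredient is a correction built from the value of a mode that the controller is not currently using, whose jumps pay for these losses. The dependence on $y$ is handled by iteration, as in \cite{CEK,FHT2}, and our stability lemma adapts an argument of Kobylanski \cite{Ko}. That strict local martingales can produce several solutions of a quadratic BSDE is known \cite{AIP,FMW}. In our convex counterexample the switching costs create such a martingale, although data and solutions keep all exponential moments. The countability argument is in the spirit of Struwe's monotonicity trick \cite{St}.

Section 2 contains the setting and the main results. Subsections 2.1, 2.2 and 2.3 deal with existence, uniqueness and non-uniqueness, and Subsection 2.4 proves Theorem \ref{thm:gap}. Section 3 gives the application to risk-sensitive switching.

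\section{Diagonally quadratic RBSDEs with unbounded data}
Let $(\F_t)$ be the augmented filtration of $W$ on a complete probability space $(\Omega,\F,P)$, and let $I=\{1,\ldots,n\}$. Processes and generators are progressively measurable. Stopping times take values in $[0,T]$ unless stated otherwise. We use the Euclidean norm on $\R^d$, and the maximum norm and the componentwise order on $\R^n$. We put $X^*=\sup_t|X(t)|$, and $dX\ge dX'$ means that $X-X'$ is nondecreasing. We fix $\gamma>0$, set $\mu=60\gamma$, and write
\begin{itemize}
\item $\Le$ for the set of random variables $\zeta$ with $E[e^{p|\zeta|}]<\infty$ for all $p>0$;
\item $\Se$ for the set of c\`adl\`ag adapted processes $X$ with $X^*\in\Le$;
\item $\cR_\tau[\zeta]=\mu^{-1}\log E[e^{\mu\zeta}|\F_\tau]$ for $\zeta\in\Le$; the process $\cR_\cdot[\zeta]$ is continuous, and lies in $\Se$ by the inequalities of Jensen and Doob;
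\item $\overline Q=\{y\in\R^n: y_i\le y_j+k_{i,j}\text{ for all }i,j\}$ and $\bar k=\max_{i,j}k_{i,j}$.
\end{itemize}
A \emph{solution} is a triple $(Y,Z,K)$ satisfying \eqref{RBSDE} such that $Y\in\Se$, $\int_0^T|Z_i|^2dt<\infty$ a.s., and each $K_i$ is continuous and nondecreasing with $K_i(0)=0$. Since $Y$ determines $Z$ and $K$, we also call $Y$ a solution. For $n=1$ we mean the BSDE without reflection. We use the following assumptions.
\begin{itemize}
\item[(A1)] $k_{i,i}=0$, $k_{i,j}>0$ for $i\ne j$, and $k_{i,j}+k_{j,l}\ge k_{i,l}$ for all $i,j,l$.
\item[(A2)] $\xi$ is $\F_T$-measurable with values in $\overline Q$, and $R_0:=|\xi|+\int_0^T\alpha(t)dt\in\Le$, where $\alpha(t)=\gamma+\max_i|g_i(t,0,0)|$.
\item[(A3)] $|g_i(t,y,z)-g_i(t,y',z')|\le\gamma|y-y'|+\gamma(1+|z|+|z'|)|z-z'|$ for $y,y'\in\R^n$, $z,z'\in\R^d$.
\item[(A4)] $g_i(t,y,z)=q_i(t,z)+h_i(t,y,z)$, where $q_i(t,\cdot)$ is differentiable and
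\begin{gather*}
q_i(t,\lambda z)=\lambda^2q_i(t,z)\quad(\lambda\ge0),\qquad|\nabla q_i(t,z)-\nabla q_i(t,z')|\le\gamma|z-z'|,\\
|h_i(t,y,z)-h_i(t,y',z')|\le\gamma|y-y'|+\gamma|z-z'|.
\end{gather*}
\item[(A5)] There is a nonempty set $I_0\subset I$ such that $q_i\le q_j$ for all $i\in I_0$ and $j\notin I_0$, and either
\begin{itemize}
\item[(a)] $I_0$ consists of one mode $r$, and $q_r\ge0$; or
\item[(b)] $q_i\le0$ for all $i\in I_0$.
\end{itemize}
\end{itemize}
Note that (A4) implies (A3). Our main result is the following.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] Under (A1), (A2), (A4) and (A5), RBSDE \eqref{RBSDE} has exactly one solution.
\item[(ii)] Let $g_i=q_i=\frac12z\cdot\Gamma_iz$ with constant symmetric matrices $\Gamma_i$, and suppose that (A5) fails. Then there are costs satisfying (A1) and a terminal value $\xi_1=\cdots=\xi_n\in\Le$ for which RBSDE \eqref{RBSDE} has at least two solutions.
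\end{itemize}
\end{theorem}

\begin{remark}
Part (i) assumes no convexity of $q_i$ or $h_i$, and $q_j$ may change sign for $j\notin I_0$. Condition (A5) holds in particular if all modes have the same quadratic part and this part has a constant sign. It also holds if $q_i=\gamma_i|z|^2$ with arbitrary real constants $\gamma_i$.
\end{remark}

For bounded data, the common term $f$ of \cite{LZ} can be dropped without anything in its place.

\begin{theorem}\label{thm:bounded}
Assume (A1), (A2), (A3) and that $R_0$ is bounded. Then RBSDE \eqref{RBSDE} has exactly one solution. Moreover, $Y$ is bounded and $Z\cdot W\in BMO$.
\end{theorem}

To describe what happens without (A5), we introduce the switching problem.

\begin{definition}\label{def:strategy}
A strategy from $(\tau,i)$ consists of stopping times $\tau=\tau_0\le\tau_1\le\cdots$ with values in $[0,T]\cup\{\infty\}$ and $\F_{\tau_j}$-measurable modes $\iota_j$, such that $\iota_0=i$ and $N=\#\{j\ge1:\tau_j\le T\}$ is a.s.\ finite. Its current mode and accumulated cost are
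\[
a(t)=\iota_j\ \text{ for }t\in[\tau_j,\tau_{j+1}),\qquad A(t)=\sum_{j\ge1}k_{\iota_{j-1},\iota_j}\mathbf 1_{\{\tau_j\le t\}}.
\]
Suppose that $g$ does not depend on $y$. A process $U$ is a supersolution along $a$ if $\sup_tU^-(t)\in L^2$, $U+A$ is continuous, and for some $V$
\[
d(U+A)\le-g_a(t,V)dt+VdW\ \text{ on }[\tau,T],\qquad U(T)\ge\xi_{a(T)}.
\]
For $\tau=0$, the cost $J(a)$ is the infimum of $U(0)+A(0)$ over all such $U$, with $\inf\emptyset=\infty$.
\end{definition}

Let $\mathcal M^i$ be the set of strategies from $(0,i)$, and $\mathcal M^i_b$ the subset of those with $N\in L^\infty$. In the setting of the next theorem we shall see that, for $a\in\mathcal M^i_b$, $J(a)$ is the initial value of the usual switched BSDE.

\begin{theorem}\label{thm:gap}
Assume (A1), (A2), (A4), that all $q_i\ge0$, and that the $h_i$ do not depend on $y$.
\begin{itemize}
\item[(i)] RBSDE \eqref{RBSDE} has a smallest solution $\underline Y$ and a largest solution $\overline Y$, and
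\[
\underline Y_i(0)=\min_{a\in\mathcal M^i}J(a),\qquad\overline Y_i(0)=\inf_{a\in\mathcal M^i_b}J(a).
\]
\item[(ii)] For all but countably many $s\ge1$, the equation with costs $sk_{i,j}$ has exactly one solution.
\item[(iii)] Let $g_i=\frac12z\cdot\Gamma_iz$ with constant positive semidefinite matrices, none of which lies below all the others, and let $k_{i,j}=k$ for $i\ne j$. There is $k_*>0$ with the following properties. For every $k\ge k_*$ there is $\xi_1=\cdots=\xi_n\in\Le$ such that $\underline Y_i(0)<\overline Y_i(0)$ for some $i$. For every countable $D\subset[k_*,\infty)$ there is a single $\xi_1=\cdots=\xi_n\in\Le$ such that $\underline Y\ne\overline Y$ for all $k\in D$.
\end{itemize}
\end{theorem}

\subsection{Existence}
We assume (A1), and that $\xi$ is $\overline Q$-valued with $|\xi|\in\Le$. We first study generators with the following property.
\begin{itemize}
\item[(F)] $g_i=g_i(t,z)$ is continuous in $z$, and $|g_i(t,z)|\le\chi(t)+2\gamma|z|^2$ with $\int_0^T\chi\,dt\in\Le$.
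\end{itemize}
We often omit the time variable. The first lemma extends a scalar argument of \cite{EKPPQ}.

\begin{lemma}\label{lem:drift}
Under (F), every solution satisfies $dY_i=-F_idt+Z_idW$ with
\begin{equation}\label{drift}
\min_jg_j(Z_i)\le F_i\le g_i(Z_i).
\end{equation}
This remains true without the requirement $Y\in\Se$. For a solution and any stopping time $\tau$,
\begin{equation}\label{apriori}
\pm Y_i(\tau)\le\cR_\tau\Big[\pm\xi_i+\int_\tau^T\chi\,dt\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $dB_i=dK_i-g_i(Z_i)dt$, and let $D=Y_j+k_{i,j}-Y_i\ge0$. By Tanaka's formula, $\int\mathbf 1_{\{D=0\}}dD$ is half the local time of $D$ at zero. Hence, on $\{D=0\}$, we have $Z_i=Z_j$ a.e.\ and $dB_i\le dB_j$.

At each time there is a chain $i=i_0,\ldots,i_m$, $m\ge0$, with $Y_{i_{l-1}}=Y_{i_l}+k_{i_{l-1},i_l}$, which ends in a mode whose constraint is not active. Indeed, the values of $Y$ strictly decrease along a chain of active constraints. On the set of times corresponding to a given chain,
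\[
-g_i(Z_i)dt\le dB_i\le dB_{i_m}=-g_{i_m}(Z_i)dt.
\]
There are finitely many chains, so \eqref{drift} follows. Thus $|F_i|\le\chi+2\gamma|Z_i|^2$, and $\exp(\mu(\pm Y_i+\int_0^\cdot\chi\,dt))$ is a local submartingale. Its supremum is integrable when $Y\in\Se$, which gives \eqref{apriori}.
\end{proof}

A \emph{subsolution} is a $\overline Q$-valued process $Y'\in\Se$ such that $Y'(T)\le\xi$ and, for some $Z'$,
\begin{equation}\label{subsol}
dY'_i\ge-g_i(Z'_i)dt+Z'_idW,\qquad i\in I.
\end{equation}
Upward jumps are allowed. For a strategy $a$ from $(\tau,i)$ we write $Y'_a(t)=Y'_{a(t)}(t)$, and similarly for other processes. Since $Y'\in\overline Q$,
\begin{equation}\label{along}
d(Y'_a+A)\ge-g_a(Z'_a)dt+Z'_adW,\qquad Y'_a(\tau)+A(\tau)\ge Y'_i(\tau).
\end{equation}

Given a solution $Y$, its \emph{contact strategy} from $(\tau,i)$ is defined as in \cite{HT}. The time $\tau_{j+1}$ is the first $t\in[\tau_j,T]$ at which $Y_{\iota_j}(t)=Y_l(t)+k_{\iota_j,l}$ for some $l\ne\iota_j$ (and $\infty$ if there is none), and $\iota_{j+1}$ is the smallest such $l$. At most $n-1$ switches occur at one time. Moreover $N<\infty$ a.s. Otherwise $\tau_j\uparrow\tau_\infty\le T$, and by continuity $Y_{\iota_j}(\tau_\infty)$ would be strictly decreasing for all large $j$, which is impossible as $I$ is finite. Since $K_{\iota_j}$ is constant between $\tau_j$ and $\tau_{j+1}$, we have
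\begin{equation}\label{contact}
d(Y_a+A)=-g_a(Z_a)dt+Z_adW,\qquad Y_a(\tau)+A(\tau)=Y_i(\tau).
\end{equation}

Now let $Y'$ be a subsolution for the generators $g_i+\phi$, where $\phi\ge0$ and $\int_0^T\phi\,dt\in\Le$. Along the contact strategy of $Y$, put $\Delta=Y'_a-Y_a$, $V=Z_a$ and $V'=Z'_a$. Then
\begin{gather}
d\Delta\ge-\big(g_a(V')-g_a(V)+\phi\big)dt+(V'-V)dW,\label{Delta}\\
\Delta(\tau)\ge Y'_i(\tau)-Y_i(\tau),\qquad\Delta(T)\le0.\label{Delta-ends}
\end{gather}

\begin{lemma}\label{lem:comp}
Assume (F), and let $Y$, $Y'$ and $\phi$ be as above.
\begin{itemize}
\item[(i)] If $Y'$ and $\int_0^T(\chi+\phi)dt$ are bounded, then $Z'\cdot W\in BMO$.
\item[(ii)] Suppose that $g$ is uniformly Lipschitz in $z$, or that (A3) holds and $Y$, $Y'$ and $\int_0^T(\chi+\phi)dt$ are bounded. Then $Y'_i(t)-Y_i(t)\le\|\int_t^T\phi\,ds\|_\infty$.
\item[(iii)] If $g$ is uniformly Lipschitz in $z$ and $U$ is a supersolution along any strategy from $(t,i)$, then $Y_i(t)\le U(t)+A(t)$.
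\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by localization from
\[
de^{\mu Y'_i}\ge\mu e^{\mu Y'_i}\big((28\gamma|Z'_i|^2-\chi-\phi)dt+Z'_idW\big).
\]
For (ii), write $g_a(V')-g_a(V)=\beta\cdot(V'-V)$. Here $\beta$ is bounded in the first case, and $\beta\cdot W\in BMO$ in the second. The stochastic exponential of a $BMO$ martingale is a uniformly integrable martingale \cite{Ka}, so that of $\beta\cdot W$ defines a probability. We may assume that $\int_t^T\phi\,ds$ is bounded. Under the new probability, $\Delta+\int_t^\cdot\phi\,ds$ is a local submartingale bounded above by an integrable variable. Fatou's lemma and \eqref{Delta-ends} give (ii). For (iii), apply the same argument to $Y_a-U$, using \eqref{along} for $Y$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $Y^m$ be solutions for data $(g^m,\xi^m,k^m)$, where the $g^m$ satisfy (F) with the same $\chi$ and $\sup_m|\xi^m|\in\Le$. Suppose that $k^m\to k$, that $\xi^m\to\xi$ a.s., and that $g^m\to g$ locally uniformly in $z$, $P\otimes dt$-a.e. If $Y^m(\tau)$ converges a.s.\ for every stopping time $\tau$, then there is a solution $Y$ for $(g,\xi,k)$ with $Y(\tau)=\lim_mY^m(\tau)$ for every $\tau$.
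\end{lemma}
\begin{proof}
Let $Y=\limsup_mY^m$. By \eqref{apriori}, $|Y^m|\le\hat Y:=\cR_\cdot[\sup_l|\xi^l|+\int_0^T\chi\,dt]$. For $R>\hat Y(0)$ let
\[
\tau_R=\inf\Big\{t:\hat Y(t)+\int_0^t\chi\,ds\ge R\Big\}\wedge T.
\]
Almost surely, $\tau_R=T$ for large $R$. Let $\psi(x)=\lambda^{-2}(e^{\lambda|x|}-1-\lambda|x|)$ with $\lambda=32\gamma$, so that $\psi\in C^2$ and $\psi''=1+32\gamma|\psi'|$. Fix a component and drop its index. By Lemma \ref{lem:drift}, $|F^m|\le\chi+2\gamma|Z^m|^2$.

It\^o's formula for $\psi(Y^m)$ shows that $Z^m\mathbf 1_{[0,\tau_R]}$ is bounded in $L^2(P\otimes dt)$. Pass to a subsequence with a weak limit $Z$. It\^o's formula for $\psi(Y^m-Y^l)$ and the bound $|Z^l|^2\le2|Z^m-Z^l|^2+2|Z^m|^2$ give
\begin{align*}
&E\int_0^{\tau_R}\Big(\frac12+12\gamma|\psi'(Y^m-Y^l)|\Big)|Z^m-Z^l|^2dt\\
&\qquad\le E\psi\big((Y^m-Y^l)(\tau_R)\big)+E\int_0^{\tau_R}|\psi'(Y^m-Y^l)|\big(2\chi+6\gamma|Z^m|^2\big)dt.
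\end{align*}
Let $l\to\infty$, using weak lower semicontinuity on the left. Since $|Z^m|^2\le2|Z^m-Z|^2+2|Z|^2$, we obtain
\[
\frac12E\int_0^{\tau_R}|Z^m-Z|^2dt\le E\psi\big((Y^m-Y)(\tau_R)\big)+E\int_0^{\tau_R}|\psi'(Y^m-Y)|\big(2\chi+12\gamma|Z|^2\big)dt.
\]
The right side tends to zero by dominated convergence.

By a diagonal argument there is a subsequence along which, almost surely, $\int_0^T|Z^m-Z|^2dt\to0$ and $Z^m\cdot W\to Z\cdot W$ uniformly. For almost every $\omega$, the functions $F^m$ and $g^m(Z^m)$ are then uniformly integrable on $[0,T]$. Hence the $Y^m$ are equicontinuous. They converge at rational times, so they converge uniformly. Also $\int_0^\cdot g^m(Z^m)dt\to\int_0^\cdot g(Z)dt$ uniformly, by Vitali's theorem. Consequently $K^m$ converges uniformly, and the three relations in \eqref{RBSDE} pass to the limit. The limit of $Y^m$ is dominated by $\hat Y\in\Se$.
\end{proof}

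For a continuous function $f\ge0$ on $\R^d$, put $[f]_m(z)=\inf_{z'}\{f(z')\wedge m+m|z-z'|\}$. These functions are nonnegative, bounded and Lipschitz, and they increase to $f$ locally uniformly.

\begin{proposition}\label{prop:exist}
Under (F), RBSDE \eqref{RBSDE} has a solution.
\end{proposition}
\begin{proof}
We use \cite[Theorem 2.1]{HT}: if the costs are nonnegative and satisfy the triangle inequality, $\xi\in L^2$ is $\overline Q$-valued, and the $g_i(t,z)$ are uniformly Lipschitz in $z$ with $g_i(\cdot,0)\in L^2(P\otimes dt)$, then \eqref{RBSDE} holds for some $(Y,Z,K)$ with $Y,K$ continuous, $Y^*\in L^2$ and $Z\in L^2(P\otimes dt)$.

Apply this to the generators $[g_i^+]_m-[g_i^-]_l$, which satisfy (F) with the same $\chi$. By \eqref{drift}, the resulting process $Y^{m,l}$ differs from $E[\xi|\F_\cdot]$ by at most $(m\vee l)T$, so it lies in $\Se$. By Lemma \ref{lem:comp}(ii) it is nondecreasing in $m$ and nonincreasing in $l$, and it satisfies \eqref{apriori}. Apply Lemma \ref{lem:limit}, first as $l\to\infty$ and then as $m\to\infty$.
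\end{proof}

To let the generator depend on $y$, we need a Gronwall inequality of the type used in \cite{BH,FHT2}.

\begin{lemma}\label{lem:gronwall}
Let $0\le R\in\Le$, and let $X\ge0$ be dominated by a process in $\Se$. If $X(\tau)\le\cR_\tau[R+\gamma\int_\tau^TXdt]$ for all stopping times $\tau$, then $X(\tau)\le\cR_\tau[e^{\gamma T}R]$ for all $\tau$.
\end{lemma}
\begin{proof}
The process $\bar X(t)=\cR_t[R+\gamma\int_t^TXds]\ge0$ lies in $\Se$. It satisfies $d\bar X=-(\gamma X+\frac\mu2|\eta|^2)dt+\eta\,dW$ for some $\eta$. As $X\le\bar X$ a.e.,
\[
d(e^{\gamma t}\bar X)\ge-\tfrac\mu2|e^{\gamma t}\eta|^2dt+e^{\gamma t}\eta\,dW.
\]
So $\exp(\mu e^{\gamma t}\bar X)$ is a submartingale, and $X(\tau)\le e^{\gamma\tau}\bar X(\tau)\le\cR_\tau[e^{\gamma T}R]$.
\end{proof}

Assume (A2) and (A3). For $y\in\Se$, the generator $g^y_i(t,z)=g_i(t,y(t),z)$ satisfies (F) with $\chi=\alpha+\gamma|y|$. It has a solution $Y$ by Proposition \ref{prop:exist}, and every such solution satisfies
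\begin{equation}\label{frozen}
|Y(\tau)|\le\cR_\tau\Big[R_0+\gamma\int_\tau^T|y|dt\Big].
\end{equation}
Moreover, a solution $Y'$ for $g^{y'}$ is a subsolution for $g^y+\gamma|y-y'|$.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:bounded}]
By \eqref{frozen} with $y=Y$ and Lemma \ref{lem:gronwall}, every solution is bounded. Then $Z\cdot W\in BMO$ by Lemma \ref{lem:comp}(i). If $y,y'$ are bounded, so are $Y,Y'$, and Lemma \ref{lem:comp}(ii) gives
\[
\|Y(t)-Y'(t)\|_\infty\le\gamma\int_t^T\|y(s)-y'(s)\|_\infty ds.
\]
Thus $y\mapsto Y$ is well defined on the bounded continuous adapted processes. It is a contraction for the norm $\sup_te^{2\gamma t}\|y(t)\|_\infty$, and its fixed point is the unique solution.
\end{proof}

\subsection{Uniqueness}
The following estimate takes the place of the change of measure in Lemma \ref{lem:comp}. Its right side involves neither the number of switches nor their accumulated cost.

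\begin{proposition}\label{prop:key}
Assume (A1), (A4) and (F). Let $Y$ be a solution, $a$ its contact strategy from $(\tau,i)$, $V=Z_a$, and $\tau'\ge\tau$ a stopping time. Let $\Delta$ satisfy \eqref{Delta} on $[\tau,\tau']$ for some $V'$ and $\phi\ge0$, with $\sup_{[\tau,\tau']}|\Delta|+\int_0^T\phi\,dt\in\Le$. Suppose that (A5)(a) or (A5)(b) holds, or that
\begin{itemize}
\item[(c)] all $q_j\ge0$, and $\Delta$ jumps by at least a constant $\delta>0$ at every switching time in $(\tau,\tau']$.
\end{itemize}
Then there are $C,\eps_1>0$, depending only on $\gamma,T,\bar k$ (and $\delta$), such that for $0<\eps\le\eps_1$
\begin{equation}\label{key}
\frac{\Delta(\tau)}\eps\le\cR_\tau\Big[C\Big(1+Y^*+\int_0^T\chi\,dt\Big)+\frac1\eps\Big(\Delta(\tau')+\int_\tau^{\tau'}\phi\,dt\Big)\Big].
\end{equation}
\end{proposition}
\begin{proof}
We add a correction $\Psi$ to $\Delta/\eps$ and estimate the jumps and the drift of the sum.

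\step1 Define a sign $\varsigma$, a reference mode $r$ and a process $G$ as follows.
\begin{itemize}
\item In case (a), $\varsigma=1$, $r$ is the element of $I_0$, and $G=Y_a-Y_r$.
\item In case (b), $\varsigma=-1$ and $G=Y_a+k_{r,a}-Y_r$. Here $r=r(t)$ is the last mode of $I_0$ visited by the strategy, the current mode included. Before the first visit, $r$ is a fixed element of $I_0$.
\item In case (c), $\varsigma=1$, $r=a$ and $G=0$.
\end{itemize}
In every case
\begin{equation}\label{ref}
\varsigma q_r\ge0,\qquad\bar q:=q_a-q_r\ge0,\qquad|G|\le2\bar k.
\end{equation}
Put $S(t)=1+\sup_{s\le t}|Y(s)|$ and
\[
w=5e^{\mu(2\bar k-G)},\qquad\Psi=\varsigma Y_a+\frac{Y_a^2}{4S}+\frac w\mu,\qquad p=\varsigma+\frac{Y_a}{2S},\qquad\Lambda=\frac\Delta\eps+\Psi.
\]
Then $5\le w\le\bar w:=5e^{4\mu\bar k}$ and $\frac12\le\varsigma p\le\frac32$. We take $\eps\le1/\bar w$, so that $\eps w\le1$ and $\theta:=1-\eps p\in[\frac12,\frac32]$.

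\step2 We show that $\Lambda$ has no negative jumps. By \eqref{Delta}, $\Delta$ has none, and $\Psi$ jumps only at switching times. At a switch from $j$ to $l$, $Y_a$ falls by $k_{j,l}$. The derivative of $u\mapsto\varsigma u+u^2/(4S)$ on $[-S,S]$ lies in $[\varsigma-\frac12,\varsigma+\frac12]$.

In case (a), the first two terms of $\Psi$ together fall by at most $\frac32k_{j,l}$. But $G$ falls by $k_{j,l}$, so $w/\mu$ rises by at least $5k_{j,l}$.

In case (b), the first two terms together rise, and $G$ does not increase. Indeed, if $l\in I_0$, then $G\ge0$ is reset to $0$. If $l\notin I_0$, then $r$ is unchanged and $G$ changes by $k_{r,l}-k_{r,j}-k_{j,l}\le0$.

In case (c), $Y_a$ falls by at most $\bar k$ at any one time. It suffices to require also $\frac32\bar k\eps\le\delta$.

\step3 Let $v=Z_r-V$. Between switches, $dG=(g_r(V+v)-g_a(V))dt-dK_r-v\,dW$. It\^o's formula, \eqref{contact} and Step 2 give
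\begin{equation}\label{Lambda}
d\Lambda\ge\Big(\Phi[g]+\frac{|V|^2}{4S}+\frac\mu2w|v|^2-\frac\phi\eps\Big)dt-\frac14dS+\eta\,dW,
\end{equation}
where
\[
\eta=\frac{V'-V}\eps+pV+wv,\qquad\Phi[g]=-\frac{g_a(V')-g_a(V)}\eps-pg_a(V)+w\big(g_a(V)-g_r(V+v)\big).
\]
We have $\Phi[g]=\Phi[q]+\Phi[h]$, and we first estimate $\Phi[q]$. Let $\beta=\nabla q_a(V)$. Since $V'=\theta V+\eps(\eta-wv)$, Taylor's formula at $\theta V$ and homogeneity give
\[
q_a(V')\le\theta^2q_a(V)+\eps\theta\beta\cdot(\eta-wv)+\gamma\eps^2\big(|\eta|^2+w^2|v|^2\big).
\]
As $(1-\theta^2)/\eps-p=p\theta$, it follows that
\begin{equation}\label{Phiq}
\Phi[q]\ge p\theta q_a(V)+w\big[q_a(V)+\beta\cdot v-q_r(V+v)\big]-\beta\cdot(\theta\eta+\eps pwv)-\gamma|\eta|^2-\gamma w|v|^2.
\end{equation}

A function $f\ge0$ with $L$-Lipschitz gradient satisfies $|\nabla f|^2\le2Lf$, as one sees by evaluating it at $z-\nabla f(z)/L$. By \eqref{ref}, $|\nabla q_r|^2\le2\gamma|q_r|$ and $|\nabla\bar q|^2\le4\gamma\bar q$. Therefore $|\beta|^2\le6\gamma\rho$, where $\rho=|q_r(V)|+\bar q(V)$. Using \eqref{ref}, Taylor's formula and Young's inequality, we get
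\begin{align*}
p\theta q_a(V)&\ge\tfrac14|q_r(V)|-\tfrac94\bar q(V),\\
q_a(V)+\beta\cdot v-q_r(V+v)&\ge\bar q(V)+\nabla\bar q(V)\cdot v-\tfrac\gamma2|v|^2\ge\tfrac12\bar q(V)-3\gamma|v|^2,\\
|\beta\cdot(\theta\eta+\eps pwv)|&\le\tfrac32\sqrt{6\gamma\rho}\,(|\eta|+|v|)\le\tfrac14\rho+27\gamma\big(|\eta|^2+|v|^2\big).
\end{align*}
Since $w\ge5$, the first two terms of \eqref{Phiq} add up to at least $\frac14\rho-3\gamma w|v|^2$. Hence
\[
\Phi[q]\ge-28\gamma|\eta|^2-10\gamma w|v|^2.
\]

\step4 We have $|h_j(z)|\le\chi+\gamma|z|$ and $|V'-V|/\eps\le|\eta|+\frac32|V|+w|v|$. With constants $C_1,C_2$ depending only on $\gamma$ and $\bar w$,
\[
\Phi[h]\ge-\gamma|\eta|-2\gamma w|v|-C_1(\chi+|V|)\ge-\gamma|\eta|^2-\gamma w|v|^2-\frac{|V|^2}{4S}-C_2(\chi+S).
\]
As $\mu/2=30\gamma$, the drift in \eqref{Lambda} is at least $-\frac\mu2|\eta|^2-C_2(\chi+S)-\phi/\eps$. Thus
\[
\exp\Big(\mu\Big(\Lambda+\frac S4+\int_\tau^\cdot\Big(C_2(\chi+S)+\frac\phi\eps\Big)dt\Big)\Big)
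\]
is a local submartingale on $[\tau,\tau']$. Its supremum is integrable, so it is a submartingale. Since $|\Psi|\le\frac54(1+Y^*)+\bar w/\mu$, we obtain \eqref{key}.
\end{proof}

Take $\tau'=T$ and $\phi=0$, use \eqref{Delta-ends} and let $\eps\to0$. This yields the comparison principle
\begin{equation}\label{comparison}
Y'\le Y\quad\text{for every subsolution $Y'$ and solution $Y$, under (A1), (A4), (A5) and (F).}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\hat Y=\cR_\cdot[e^{\gamma T}R_0]$. Let $Y,Y'$ be solutions for $g^y,g^{y'}$, and suppose that $|y|,|y'|,|Y|,|Y'|\le\hat Y$. Apply Proposition \ref{prop:key} for every $i$, and then again with $Y$ and $Y'$ exchanged. We find $0\le R\in\Le$, independent of these four processes and of $\eps\le\eps_1$, such that
\begin{equation}\label{stab}
\frac{|Y-Y'|(\tau)}\eps\le\cR_\tau\Big[R+\gamma\int_\tau^T\frac{|y-y'|}\eps dt\Big].
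\end{equation}

By \eqref{frozen} and Lemma \ref{lem:gronwall}, every solution of \eqref{RBSDE} is dominated by $\hat Y$. For two solutions, \eqref{stab} and Lemma \ref{lem:gronwall} give $|Y-Y'|(\tau)\le\eps\cR_\tau[e^{\gamma T}R]$. Letting $\eps\to0$ proves uniqueness.

For existence, put $Y^0=0$ and let $Y^{m+1}$ be a solution for $g^{Y^m}$. By \eqref{frozen}, Lemma \ref{lem:gronwall} applies to $\max_{l\le m}|Y^l|$, so $|Y^m|\le\hat Y$. The processes $X^m=\sup_{l,l'\ge m}|Y^l-Y^{l'}|\le2\hat Y$ decrease to a limit $X$. By \eqref{stab},
\[
\frac{X^{m+1}(\tau)}\eps\le\cR_\tau\Big[R+\gamma\int_\tau^T\frac{X^m}\eps dt\Big].
\]
Dominated convergence and Lemma \ref{lem:gronwall} give $X(\tau)\le\eps\cR_\tau[e^{\gamma T}R]$, hence $X(\tau)=0$. So $Y^m(\tau)$ converges a.s.\ for every $\tau$, and $Y^m$ converges $P\otimes dt$-a.e. The generators $g^{Y^m}$ satisfy (F) with $\chi=\alpha+\gamma\hat Y$ and converge uniformly in $z$, a.e. By Lemma \ref{lem:limit}, the limit of $Y^m$ solves \eqref{RBSDE}.
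\end{proof}

\subsection{Non-uniqueness}
In this subsection $g_i=q_i=\frac12z\cdot\Gamma_iz$, and $\gamma$ bounds the operator norms of the $\Gamma_i$. Thus (F) holds with $\chi=0$. Let $t_m=T(1-2^{-m})$. We call $[t_m,t_{m+1}]$ the $m$th \emph{round}.

We shall construct on $[0,T)$ a $\overline Q$-valued c\`adl\`ag adapted process $X$ and a mode process $a$, with $a(0)=i$ and a bounded number of switches in each round. Let $A$ be the accumulated switching cost. We call $\ell=X_a$ the \emph{level}, and put $y_m=\ell(t_m)$. We require the following, for some constants $b,c_*>0$.
\begin{itemize}
\item[(C1)] $X$ satisfies \eqref{subsol}, and $d(\ell+A)=-q_a(V)dt+VdW$ for some $V$.
\item[(C2)] $y_0=0$, and $|\ell-y_m|\le b$ on $[t_m,t_{m+1}]$.
\end{itemize}
By Lemma \ref{lem:comp}(i), $V\cdot W$ is then in $BMO$ on each $[0,t_m]$. So the stochastic exponential of $(\Gamma_aV)\cdot W$ defines consistent probabilities on the $\sigma$-fields $\F_{t_m}$. We denote all of them by $\tilde P$.
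\begin{itemize}
\item[(C3)] $\tilde E[y_{m+1}-y_m|\F_{t_m}]$ is at most $-c_*$ on $\{y_m\ge0\}$ and at least $c_*$ on $\{y_m<0\}$.
\item[(C4)] Either $E[y_{m+1}-y_m|\F_{t_m}]\ge c_*$ for all $m$, or $E[y_{m+1}-y_m|\F_{t_m}]\le-c_*$ for all $m$.
\end{itemize}
In words, the level escapes to infinity under $P$ and is pulled back to zero under $\tilde P$.

\begin{lemma}\label{lem:two}
Under (A1) and (C1)--(C4), there are $\zeta\in\Le$ and two solutions $Y^\pm$ with terminal value $(\zeta,\ldots,\zeta)$ such that $Y^+_i(0)\ge0$ and $Y^-_i(0)\le-1$.
\end{lemma}
\begin{proof}
We stop the construction at a random round and approximate the terminal value in two ways.

\step1 We use a standard drift argument \cite{Ha}. Let $\lambda=c_*/b^2$. On $\{|y_m|>b\}$, the increment $|y_{m+1}|-|y_m|$ is bounded by $b$ and has conditional $\tilde P$-mean at most $-c_*$. Hoeffding's lemma gives
\[
\tilde Ee^{\lambda|y_{m+1}|}\le e^{-\lambda c_*/2}\,\tilde Ee^{\lambda|y_m|}+e^{2\lambda b},
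\]
so $C_0:=\sup_m\tilde Ee^{\lambda|y_m|}<\infty$. Let $\nu=\inf\{m:|y_m|>M\log(m+2)\}\ge1$, where $M$ is so large that
\begin{equation}\label{escape}
\tilde P(\nu\le l)\le C_0\sum_{m\ge0}(m+2)^{-\lambda M}\le\tfrac12e^{-\gamma(1+\bar k)}\qquad\text{for all }l.
\end{equation}
On the other hand, by (C2), (C4) and the Azuma--Hoeffding inequality,
\[
P(\nu>m)\le P\big(|y_m|\le M\log(m+2)\big)
\]
decays exponentially. Thus $\nu$ is $P$-a.s.\ finite with moments of all orders, and
\begin{equation}\label{dom}
\sup_{m\le\nu}|y_m|\le M\log(\nu+2)+b\in\Le.
\end{equation}
We set $\zeta=y_\nu+\bar k$.

\step2 Let $\hat X=X$ on $[0,t_\nu)$ and $\hat X=(\zeta,\ldots,\zeta)$ on $[t_\nu,T]$. This adds an upward jump at $t_\nu$, so $\hat X$ satisfies \eqref{subsol}. Let $Y^m$ be the bounded solution with terminal value $\hat X(t_m)$. By \eqref{apriori}, $Y^m=\hat X(t_m)$ on $[t_{m\wedge\nu},T]$.

Lemma \ref{lem:comp}(ii) gives $Y^m\ge\hat X$ on $[0,t_m]$. In particular $Y^m_i(0)\ge0$ and $Y^{m+1}(t_m)\ge Y^m(t_m)$. The same lemma with horizon $t_m$ gives $Y^{m+1}\ge Y^m$ on $[0,t_m]$. For $m\ge\nu$, the sequence $Y^m$ is therefore monotone on $[0,t_\nu]$ and constant on $[t_\nu,T]$. By \eqref{apriori}, \eqref{dom} and Lemma \ref{lem:limit}, its limit is a solution $Y^+$ as required.

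\step3 The sequence
\[
H_m=\tfrac12e^{-\gamma}+e^{\gamma\bar k}\lim_{l\to\infty}\tilde P(\nu\le l\,|\F_{t_m})
\]
is a $\tilde P$-martingale, bounded and bounded away from zero. By \eqref{escape}, $H_0\le e^{-\gamma}$. Define
\[
\xi^m_j=\zeta\ \text{ on }\{\nu\le m\},\qquad\xi^m_j=y_m+\gamma^{-1}\log H_m+k_{j,a(t_m)}\ \text{ on }\{\nu>m\}.
\]
This vector is bounded, and lies in $\overline Q$ by the triangle inequality. Now let $Y^m$ be the solution with terminal value $\xi^m$. Again $Y^m=\xi^m$ on $[t_{m\wedge\nu},T]$, and in particular $Y^0_i(0)\le-1$.

On the $m$th round put $\Delta=Y^{m+1}_a-\ell$ and $\eta=Z^{m+1}_a-V$. By \eqref{along} and (C1),
\[
d\Delta\ge-q_a(\eta)dt+\eta\,(dW-\Gamma_aVdt).
\]
Hence $e^{\gamma\Delta}$ is a bounded $\tilde P$-submartingale. On $\{\nu>m\}$ we have $e^{\gamma\Delta(t_{m+1})}\le H_{m+1}$, and therefore $e^{\gamma\Delta(t_m)}\le H_m$. Since $Y^{m+1}\in\overline Q$, this implies $Y^{m+1}(t_m)\le\xi^m$ on $\{\nu>m\}$. On $\{\nu\le m\}$ the two sides are equal. Thus $Y^{m+1}\le Y^m$ on $[0,t_m]$. As in Step 2, the limit is a solution $Y^-$, and $Y^-_i(0)\le-1$.
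\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We construct costs and a pair $(X,a)$ satisfying (C1)--(C4).

We may assume that the $\Gamma_j$ are distinct. Otherwise, carry out the construction for one representative of each matrix; (A5) still fails for this family. Then give every mode the component and the costs of its representative. Between two different modes with the same matrix, use the smallest positive cost already present, or $1$ if there is none. This preserves (A1) and (C1)--(C4).

For a unit vector $z$ write $c_j(z)=z\cdot\Gamma_jz$. Call $z$ \emph{generic} if the $c_j(z)$ are distinct and $c_j(z)\ne0$ whenever $\Gamma_j\ne0$. Generic vectors are dense in the unit sphere.

\step1 \emph{Elementary moves.} Divide each round into a fixed, sufficiently large number of equal slots. In unused slots $X$ and $a$ are constant. For a slot $[t',t'']$, a direction $z$ and $\pi\in(0,1)$, let
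\[
\Pi(t)=P\big(z\cdot(W(t'')-W(t'))>x\,\big|\,\F_t\big),\qquad\text{with $x$ chosen so that }\Pi(t')=\pi.
\]
This continuous martingale ends in $\{0,1\}$, and its integrand is parallel to $z$.

Let $s$ be the current mode and $c=c_s(z)$. In a \emph{move in direction $z$}, we take $\pi=1/(1+e^c)$ and give $X_s$ the increment
\[
u=c^{-1}\log\big(e^{-c}+(e^c-e^{-c})\Pi\big)\qquad(u=2\Pi-1\text{ if }c=0).
\]
Then $u$ starts at $0$, stays in $[-1,1]$ and ends at $\pm1$. Since $e^{cu}$ is a martingale, $du=-q_s(V)dt+VdW$ with $V$ parallel to $z$. Under $\tilde P$ the drift is $+q_s(V)$, so $e^{-cu}$ is a $\tilde P$-martingale. The conditional mean of $u(t'')$ is therefore
\begin{equation}\label{means}
-\tanh(c/2)\ \text{ under }P,\qquad\tanh(c/2)\ \text{ under }\tilde P.
\end{equation}

Any other component $X_j$ satisfies \eqref{subsol} if it behaves in one of three ways.
\begin{itemize}
\item It is nondecreasing. In particular, it may be kept constant or raised by a jump.
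\item It \emph{follows} the level, that is, it has increment $u$, and $c_j(z)\ge c$.
\item It has increment $u-\eps u^2$ with $0\le\eps\le\eps_0$, and $c_j(z)>c$.
\end{itemize}
In the last case It\^o's formula reduces \eqref{subsol} to $c(1-2\eps u)+2\eps\le c_j(z)(1-2\eps u)^2$, which holds for small $\eps_0$. We fix one $\eps_0>0$ for the finitely many directions used below. Consequently, in any number $N\ge x/\eps_0$ of moves, a group of components with $c_j(z)>c$ can be \emph{lowered by $x$} relative to the level. We take $\eps=x/N$; the common relative displacement stays in $[-x,0]$ and ends at $-x$.

\step2 \emph{Suppose that all $\Gamma_j$ are positive semidefinite.} As (A5) fails, none lies below all the others. In particular none is zero, and the minimizer of $j\mapsto c_j(z)$ is not the same for all generic $z$. After relabelling, there are directions $z_1,z_2$ with
\[
0<c_s(z_s)<c_j(z_s)\qquad\text{for }s=1,2\text{ and }j\ne s.
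\]
Put
\[
c=c_1(z_1)\wedge c_2(z_2),\qquad\pi=1-e^{-c},\qquad N_0=\lceil1/\eps_0\rceil,\qquad k_*=(N_0+1)/\pi.
\]
Let all switching costs equal $k\ge k_*$. Each round starts in a mode $s\in\{1,2\}$, with $X_j=\ell+k$ for $j\ne s$. First make $N_0$ moves in direction $z_s$, lowering all other components by $1$. If $y_m<0$, raise them back to $\ell+k$ and end the round.

If $y_m\ge0$, use one more slot, in which $X_s$ keeps a constant value $\ell_0$. Take $\Pi$ with direction $z_s$ and initial value $\pi$. For $j\ne s$ set
\[
X_j=\ell_0+k+c^{-1}\log\big(1-\Pi+\Pi e^{-cx_j}\big),\qquad x_{3-s}=2k,\quad x_j=k\ \ (j\ge3).
\]
At the start of the slot this is at least $\ell_0+k-1$, so the initial jump is upward. As $e^{cX_j}$ is a martingale and $c\le c_j(z_s)$, \eqref{subsol} holds. We have $|X_j-\ell_0|\le k$ for all $j$, and $0\le X_j-X_{3-s}\le k$ for $j\ge3$, so $X\in\overline Q$.

If $\Pi$ ends at $0$, all other components are back at $\ell_0+k$. If it ends at $1$, then $X_{3-s}=\ell_0-k$ and all other components equal $\ell_0$; we then switch to mode $3-s$. In both cases the next round starts in the required position.

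Properties (C1) and (C2) hold by construction. In the last slot $V=0$, so the switch has conditional probability $\pi$ under both $P$ and $\tilde P$. By \eqref{means}, the conditional mean of $y_{m+1}-y_m$ is
\[
\mp N_0\tanh\big(c_s(z_s)/2\big)-k\pi\mathbf 1_{\{y_m\ge0\}},
\]
with the upper sign under $P$ and the lower sign under $\tilde P$. Since $k\pi\ge N_0+1$, (C3) and (C4) follow.

\step3 \emph{Suppose from now on that some $\Gamma_j$ is not positive semidefinite.} Choose a generic $z_0$ with $\min_jc_j(z_0)<0$, and label the minimizing mode $0$. Join two modes by an edge if their matrices are not comparable, and let $I_0$ be the connected component of mode $0$.

Every $l\notin I_0$ is comparable with all modes of $I_0$, and $\Gamma_0\le\Gamma_l$ by the choice of $z_0$. If $j,j'\in I_0$ are adjacent and $\Gamma_j\le\Gamma_l$, then $\Gamma_l\le\Gamma_{j'}$ is impossible, so $\Gamma_{j'}\le\Gamma_l$. Thus every mode of $I_0$ lies below every other mode. As (A5)(b) fails, $I_0$ contains a mode whose matrix is not negative semidefinite. Take a shortest path from mode $0$ to it, and label the modes of the path $0,1,\ldots,p$, where $p\ge0$.

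Modes of the path that are not consecutive are comparable. In fact
\begin{equation}\label{order}
\Gamma_j\le\Gamma_l\qquad\text{for }0\le j,\quad j+2\le l\le p.
\end{equation}
For $j=0$ this follows from the choice of $z_0$. For $j\ge1$, the opposite inequality would give $\Gamma_{j-1}\le\Gamma_l\le\Gamma_j$ by induction, although $j-1$ and $j$ are adjacent. By incomparability and \eqref{order}, for $1\le j\le p$ there are generic directions $z_j,z'_j$ with
\[
c_{j-1}(z_j)<c_l(z_j)\quad(j\le l\le p),\qquad c_j(z'_j)<c_l(z'_j)\quad(j-1\le l\le p,\ l\ne j).
\]

Given lengths $\kappa_0,\ldots,\kappa_p>0$, place mode $j$ of the path at the point $\kappa_1+\cdots+\kappa_j\in\R$, with mode $0$ at the origin. Place the remaining modes, if any, at distinct points of $(-\infty,-\kappa_0]$. Let the switching costs be the distances, so that (A1) holds. All components off the path will equal one process $X_{-1}$. With $D_j=X_j-X_{j-1}$, we then have $X\in\overline Q$ as soon as $|D_j|\le\kappa_j$ for $0\le j\le p$.

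\step4 Let $L$ be a large integer; below, $C$ denotes constants independent of $L$. By downward induction on $j=p,\ldots,0$, we choose $\kappa_j\le CL$ and an \emph{excursion} $\mathsf E_j$. It prescribes $a$ and $X_j,\ldots,X_p$ over a bounded number of slots, in accordance with (C1), and has the following properties.
\begin{itemize}
\item It starts and ends in mode $j$ with $D_l=\kappa_l$ for $l>j$, and $|D_l|\le\kappa_l$ throughout for $l>j$.
\item $X_j$ never falls more than $\kappa_j$ below its running maximum over the excursion.
\item The increment of the level has conditional $\tilde P$-mean at least $L^2/C-CL$.
\end{itemize}

For $\mathsf E_p$, choose $z$ with $c=c_p(z)>0$. Moves in direction $z$ produce a random walk with increments $\pm1$. Stop after $L^2$ moves, or earlier if the walk is $L$ below its maximum. We can then take $\kappa_p=L+1$. Under $\tilde P$, the exponential of $-c$ times the walk is a martingale. So the walk ever falls by $L$ from a given time with probability at most $e^{-cL}$, and all $L^2$ moves are made with probability at least $1-L^2e^{-cL}\ge\frac12$. By \eqref{means} and Wald's identity, the mean increment is at least $\frac12L^2\tanh(c/2)$.

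Given $\mathsf E_j$ with $j\ge1$, let $N_j=\lceil2\kappa_j/\eps_0\rceil$. The excursion $\mathsf E_{j-1}$ has four parts.
\begin{enumerate}
\item In mode $j-1$, make $N_j$ moves in direction $z_j$, lowering $X_j,\ldots,X_p$ by $2\kappa_j$. Now $D_j=-\kappa_j$; switch to mode $j$.
\item Make $N_j$ moves in direction $z'_j$, lowering $X_{j-1}$ by $\kappa_j$ while $X_{j+1},\ldots,X_p$ follow. Now $D_j=0$.
\item Run $\mathsf E_j$, with $X_{j-1}$ equal to the running maximum of $X_j$ over $\mathsf E_j$. This keeps $D_j$ in $[-\kappa_j,0]$. At the end, raise $X_{j-1}$ so that $D_j=-\kappa_j$.
\item As in part 2, lower $X_{j-1}$, this time by $2\kappa_j$. Now $D_j=\kappa_j$; switch to mode $j-1$.
\end{enumerate}
At both switches the level falls by exactly the cost $\kappa_j$. The component $X_{j-1}$ is nondecreasing in part 3, and oscillates by at most $2N_j+2\kappa_j$ in each other part. So we can take $\kappa_{j-1}=6N_j+6\kappa_j$. Parts 1, 2 and 4 change the level by at most $3N_j+2\kappa_j\le CL$. This completes the induction.

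\step5 Each round starts in mode $0$, with $D_0=-\kappa_0$ and $D_l=\kappa_l$ for $l\ge1$. Choose an integer $N_0\le CL$ with
\[
N_0\ge\kappa_0/\eps_0,\qquad N_0\tanh\big(|c_0(z_0)|/2\big)\ge\kappa_0+1.
\]
Make $N_0$ moves in direction $z_0$, lowering $X_{-1}$ by $\kappa_0$ while $X_1,\ldots,X_p$ follow. If $y_m<0$, then run $\mathsf E_0$, with $X_{-1}$ equal to the running maximum of $X_0$ over $\mathsf E_0$. In either case, finish by raising $X_{-1}$ to $X_0+\kappa_0$.

Again (C1) and (C2) hold by construction. Since $c_0(z_0)<0$, the first $N_0$ moves have total mean at least $\kappa_0+1$ under $P$, and at most $-1$ under $\tilde P$. The excursion $\mathsf E_0$ lowers the level by at most $\kappa_0$. This proves (C4), and (C3) on $\{y_m\ge0\}$. On $\{y_m<0\}$, the $\tilde P$-mean is at least $L^2/C-CL-N_0$, which exceeds $1$ for large $L$. Lemma \ref{lem:two} finishes the proof.
\end{proof}

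\subsection{Proof of Theorem \ref{thm:gap}}
Here (F) holds with $\chi=\alpha$.

\step1 \emph{The smallest solution.} Let $Y^m$ be a solution for the generators $g^m_i=[q_i]_m+h_i$. These satisfy (F) with $\chi=\alpha$, are Lipschitz in $z$, and increase to $g_i$. By Lemmas \ref{lem:comp}(ii) and \ref{lem:limit}, $Y^m$ increases to a solution $\underline Y$.

Let $U$ be a supersolution for $g$ along a strategy from $(t,i)$. It is also one for $g^m$, so Lemma \ref{lem:comp}(iii) gives, in the limit,
\begin{equation}\label{minimal}
\underline Y_i(t)\le U(t)+A(t).
\end{equation}
If $Y$ is any solution and $a$ is its contact strategy, then \eqref{contact} allows us to take $U=Y_a$. Hence $\underline Y\le Y$. By \eqref{minimal}, $\underline Y_i(0)\le J(a)$ for every $a\in\mathcal M^i$. Equality holds for the contact strategy of $\underline Y$.

\step2 \emph{The largest solution, and part (ii).} Let $1\le s'<s$, and let $Y'$ and $Y$ be any solutions with costs $s'k$ and $sk$. Along a contact strategy of $Y$, the process $\Delta=Y'_a-Y_a$ satisfies \eqref{Delta} with $\phi=0$, and \eqref{Delta-ends}. At a switch from $j$ to $l$ it increases by at least $(s-s')k_{j,l}$. Case (c) of Proposition \ref{prop:key}, with $\eps\to0$, gives
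\begin{equation}\label{ordered}
Y'\le Y.
\end{equation}
Choose a solution $Y^s$ with costs $sk$ for each $s>1$. By \eqref{ordered} and Lemma \ref{lem:limit}, $Y^{1+1/m}$ decreases to a solution $\overline Y$ with costs $k$. It dominates every solution with costs $k$.

In the same way, there are extreme solutions $\underline Y^s$ and $\overline Y^s$ for every $s\ge1$. Put $\Sigma(Y)=\sum_iE\int_0^TY_i\,dt$. By \eqref{ordered}, the open intervals $(\Sigma(\underline Y^s),\Sigma(\overline Y^s))$ are pairwise disjoint. Only countably many of them can be nonempty, which proves (ii).

\step3 \emph{The value over $\mathcal M^i_b$.} For $a\in\mathcal M^i_b$, consider the scalar BSDE with generator $g_{a(t)}(t,z)$ and terminal value $\xi_{a(T)}+A(T)\in\Le$. By Theorem \ref{thm:main}(i) with $n=1$, it has a unique solution, which we write as $U^a+A$. By \eqref{minimal} with $n=1$, $J(a)=U^a(0)+A(0)$. By \eqref{along}, $\overline Y_a+A$ is a subsolution of this scalar equation, with initial value at least $\overline Y_i(0)$. So \eqref{comparison} gives $\overline Y_i(0)\le J(a)$.

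Conversely, fix $s>1$, and let $a$ be the contact strategy of $Y^s$ from $(0,i)$, with switching times $\tau_m$. Let $a^m$ follow $a$ up to and including time $\tau'=\tau_m\wedge T$, and never switch afterwards. It makes at most $m+n$ switches. We charge it the original costs $k$.

On $[0,\tau']$, the process $\Delta=U^{a^m}-Y^s_a$ satisfies \eqref{Delta} with $\phi=0$. It increases by $(s-1)k_{j,l}$ at a switch from $j$ to $l$, and $\Delta(0)\ge J(a^m)-Y^s_i(0)$. On $\{\tau_m\ge T\}$ we have $\Delta(\tau')=0$. As $a^m$ pays no cost after $\tau'$, \eqref{apriori} gives
\[
\Delta(\tau')\le\Theta\mathbf 1_{\{\tau_m<T\}},\qquad\Theta=2\sup_t\cR_t[R_0]\in\Le.
\]
Case (c) of Proposition \ref{prop:key} yields $R\in\Le$, independent of $m$ and of small $\eps$, such that
\[
J(a^m)\le Y^s_i(0)+\eps\cR_0\big[R+\eps^{-1}\Theta\mathbf 1_{\{\tau_m<T\}}\big].
\]
Let $m\to\infty$, using $N<\infty$ and dominated convergence. Then let $\eps\to0$, and finally $s\downarrow1$. We obtain $\inf_{\mathcal M^i_b}J\le\overline Y_i(0)$, which completes the proof of (i).

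\step4 \emph{Part (iii).} The first assertion follows from Lemma \ref{lem:two} and Step 2 of the proof of Theorem \ref{thm:main}(ii).

For the second, let $D=\{k^1,k^2,\ldots\}$. Apply the first assertion on $[T/2,T]$, to the increments of $W$ after $T/2$ and with cost $k^j$. This gives $\zeta_j\in\Le$, independent of $\F_{T/2}$, and two solutions $Y^{\pm,j}$ on $[T/2,T]$ with different deterministic initial values. Choose a partition of $\Omega$ into events $\Omega_j\in\F_{T/2}$ of positive probability, with $P(\Omega_j)E[e^{j|\zeta_j|}]\le2^{-j}$ for $j\ge2$. Then $\zeta=\sum_j\zeta_j\mathbf 1_{\Omega_j}\in\Le$.

Let $Y$ be a solution with terminal value $(\zeta,\ldots,\zeta)$ and cost $k^j$. The processes $Y^{\pm,j}\mathbf 1_{\Omega_j}+Y\mathbf 1_{\Omega\setminus\Omega_j}$ are two different solutions on $[T/2,T]$ for the same data. Proposition \ref{prop:exist} extends each of them to $[0,T]$.\ \rule{0.5em}{0.5em}

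\section{Risk-sensitive switching of functional SDEs with unbounded costs}
We return to the control problem of \cite[Section 3]{LZ}. Let $\sigma$, $b_i$ and $l_i$ be progressively measurable functionals on $[0,T]\times C([0,T];\R^d)$, with values in $\R^{d\times d}$, $\R^d$ and $\R$. We assume the following.
\begin{itemize}
\item[(H1)] $|\sigma(t,x)-\sigma(t,x')|\le C\sup_{s\le t}|x(s)-x'(s)|$ and $\int_0^T|\sigma(t,0)|^2dt<\infty$. We denote by $X$ the strong solution of $X(t)=x_0+\int_0^t\sigma(s,X)dW(s)$.
\item[(H2)] The $b_i$ are bounded.
\item[(H3)] $\xi$ is $\F_T$-measurable and $\overline Q$-valued, and $R_1:=|\xi|+\int_0^T\max_i|l_i(t,X)|dt\in\Le$.
\end{itemize}
For example, $R_1\in\Le$ if $\sigma$ is bounded and $|\xi|$ and the $|l_i(t,X)|$ are at most $C(1+(X^*)^p)$ with $p<2$.

For $a\in\mathcal M^i$, let $P^a$ be the probability whose density is the stochastic exponential of $b_a(\cdot,X)\cdot W$ at time $T$. Under $P^a$, the process $W^a=W-\int_0^\cdot b_a(t,X)dt$ is a Brownian motion, and
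\[
dX=\sigma(t,X)\big(dW^a+b_a(t,X)dt\big).
\]
The controller minimizes
\[
\mathcal J(a)=E^a\Big[\exp\Big(\int_0^Tl_{a(t)}(t,X)dt+A(T)+\xi_{a(T)}\Big)\Big]\in(0,\infty].
\]
The associated generators are
\[
g_i(t,z)=l_i(t,X)+b_i(t,X)\cdot z+\tfrac12|z|^2.
\]
Their dependence on $z$ varies with the mode, but their quadratic parts coincide. So (A2), (A4) and (A5) hold for a suitable $\gamma$.

\begin{theorem}
Assume (A1) and (H1)--(H3), and let $Y$ be the unique solution of RBSDE \eqref{RBSDE} with these generators. Then
\[
\min_{a\in\mathcal M^i}\mathcal J(a)=\inf_{a\in\mathcal M^i_b}\mathcal J(a)=e^{Y_i(0)},
\]
and the contact strategy of $Y$ from $(0,i)$ is optimal.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}(i), $\underline Y=\overline Y=Y$. In view of Theorem \ref{thm:gap}(i) and Step 1 of its proof, it suffices to show that $\log\mathcal J(a)=J(a)$ for every $a\in\mathcal M^i$.

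If $U$ is a supersolution along $a$, then $\exp(U+A+\int_0^\cdot l_a\,dt)$ is a positive local $P^a$-supermartingale, hence a supermartingale. This gives $\log\mathcal J(a)\le J(a)$.

Conversely, let $\mathcal J(a)<\infty$, and let $M$ be the $P^a$-martingale closed by the exponential in the definition of $\mathcal J(a)$. Martingale representation gives $dM=MVdW^a$ for some $V$. Then $U=\log M-A-\int_0^\cdot l_a\,dt$ satisfies the two inequalities of Definition \ref{def:strategy} with equality. By Jensen's inequality, $U(t)\ge-E^a[R_1|\F_t]$. The density $dP^a/dP$ and its inverse have moments of all orders, so Doob's inequality shows that $\sup_tU^-(t)\in L^2(P)$. Therefore $J(a)\le U(0)+A(0)=\log\mathcal J(a)$.
\end{proof}

\end{document}
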